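\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite,algorithm,caption}

\title{\bf Zeroth-order optimisation on symmetric matrices\\ below the two-point rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We study the minimisation of a convex Lipschitz cost over a convex set of $n\times n$ symmetric matrices from exact function values. Maass, Manzie, Shames and Nakada reach accuracy $\epsilon$ with $O(n^4\epsilon^{-2})$ evaluations, and the best two-point method needs $O(n^2\epsilon^{-2})$. The known lower bound is smaller by a factor $\log(1/\epsilon)$. We give a method that attains the two-point rate on every cost and improves on it for a broad class of non-smooth costs. Suppose that the cost is any convex function of polynomially many unknown linear features, and is moderately Lipschitz in the maximum norm of these features. Then $O\big(n^2/(\epsilon^2\log(1/\epsilon))\big)$ evaluations suffice for $\epsilon\geq 1/n$. This matches the lower bound up to a constant factor, and so determines the complexity of the class. Smooth features are covered in a polynomial range of dimensions. The method rests on a three-point oracle whose variance we bound by Gaussian hypercontractivity.
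\end{abstract}

\section{Introduction}
Many design problems, such as the calibration of the weights of a model predictive controller (MPC), have a symmetric matrix as their variable and a cost that is available only through an experiment. The number of experiments is then the natural measure of effort. Maass et al.\ \cite{maass} analysed a random search for such problems. Let $d=n(n+1)/2$ be the dimension of the matrix space, $L$ a Lipschitz constant of the cost, $\bar r$ a bound on the initial distance to a minimiser, and $K=L\bar r/\epsilon$. For convex costs, Theorem~1 and Corollary~1 of \cite{maass} give expected error $\epsilon$ after
\begin{align}\label{eq:old}
(n^4+2n^3+5n^2+4n)K^2=4d(d+2)K^2
\end{align}
iterations of two evaluations each. This sharpens the constant of Nesterov and Spokoiny \cite{nesterov}.

The remaining literature falls into two-point methods, cutting-plane methods and lower bounds. Duchi et al.\ \cite{duchi} obtained $O(dK^2\log d)$ evaluations, and Shamir \cite{shamir} obtained $O(dK^2)$ with central differences. The latter rate is optimal for stochastic costs \cite{duchi}, but that lower bound does not apply to exact values of a fixed cost. Cutting-plane methods use $O(d^2\log d\log K)$ values \cite{protasov}, see also \cite{lsv}, and give no improvement when $K^2\leq d$. Nearly matching lower bounds for exact values are recent. Kerger \cite{kerger} treated deterministic methods. Zhang et al.\ \cite{zhang} proved that randomised methods need $\Omega(dK^2/\log K)$ evaluations when $K^2\leq d$, even for maxima of $O(K^2)$ linear functions. Dorn et al.\ \cite{dorn} carried this bound over to other geometries, with the same logarithm in the denominator. To our knowledge, no method was known to use $o(dK^2)$ evaluations, even on these maxima.

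We show that the logarithm can be gained. The maximum of many nearly independent Gaussian variables fluctuates much less than any one of them, a phenomenon known as superconcentration \cite{chatterjee}. A finite difference taken where many pieces of the cost are active is therefore less noisy than the Lipschitz constant suggests. The effect is lost when a few directions dominate the nearby gradients. Such directions are cheap to find, and our oracle treats them separately.

The contributions are the following.
\begin{enumerate}
\item We prove an error bound for every convex Lipschitz cost and every closed convex feasible set (Theorem~\ref{theo:main}). It always yields $O(dK^2)$ evaluations.
\item Under a structural condition on the cost, the same bound yields $O(dK^2/\log K)$ evaluations for $K^2\leq d$ (Corollary~\ref{coro:main}). The method is not told the structure. The condition holds for maxima and averages of polynomially many piecewise-linear losses, and for the largest eigenvalue of a pencil with many small blocks.
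\item Together with \cite{zhang}, this gives the exact order $\Theta(dK^2/\log K)$ for these costs (Corollary~\ref{coro:tight}). In particular, the logarithm in \cite{zhang} cannot be removed by a better analysis of the instances used there.
\end{enumerate}
We do not gain the logarithm for all convex Lipschitz costs, and that question stays open. The gain is also asymptotic: the constants have not been optimised, and we report no experiments.

\emph{Organisation:} Section~\ref{sec:setup} describes the method, and Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:app} verifies the structural condition for several families of costs, and Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

\emph{Notation:} $\Sym^n$ is the space of real symmetric $n\times n$ matrices, with $n\geq2$. It carries the Frobenius inner product $\inner{\cdot,\cdot}$ and norm $\norm{\cdot}$, and $E_1,\dots,E_d$ is an orthonormal basis. The operator $g\otimes g$ maps $v$ to $\inner{g,v}g$. We write $\pi_{\Q}$ for the projection onto $\Q$. Gradients of Lipschitz functions exist almost everywhere and are understood in that sense. Constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

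\section{Optimisation framework}\label{sec:setup}
The problem is
\begin{align}\label{eq:problem}
f^*=\min_{X\in\Q}f(X),\qquad \Q\subset\Sym^n .
\end{align}
As in \cite{maass}, search directions come from the Gaussian orthogonal ensemble (GOE).

\begin{defn}
A GOE matrix is $U=\sum_{j=1}^d u_jE_j$, where the $u_j$ are independent $\mathcal N(0,1)$ variables. For $\mu>0$, the smoothed cost is $f_\mu(X)=\E f(X+\mu U)$.
\end{defn}

Let $\V$ be a subspace of $\Sym^n$, and let $P$ and $P^\perp$ be the orthogonal projectors onto $\V$ and $\V^\perp$. Write $\bar U=PU-P^\perp U$ for the reflection of $U$ in $\V$. The \emph{reflected oracle} is
\begin{align}\label{eq:oracle}
\Or_\mu(X,U,\V)=\frac{f(X+\mu U)-f(X+\mu\bar U)}{2\mu}\,P^\perp U+\frac{f(X+\mu U)-f(X-\mu\bar U)}{2\mu}\,PU .
\end{align}
It uses three values of $f$. For $\V=\{0\}$ it is the Gaussian form of the central difference of \cite{shamir}.

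The subspace is obtained from $m$ approximate gradients. Draw independent GOE matrices $W_1,\dots,W_m$, put $\tau=\mu/(2dm)$, and compute
\begin{align}\label{eq:pilot}
\tilde G_i=\sum_{j=1}^d\frac{f(X+\mu W_i+\tau E_j)-f(X+\mu W_i)}{\tau}\,E_j .
\end{align}
We call $\operatorname{span}\{\tilde G_1,\dots,\tilde G_m\}$ a \emph{pilot subspace} at $X$. For $m=0$ it is $\{0\}$. The complete method, ZO-REF, is displayed below. One iteration costs $m(d+1)+3b$ evaluations and one projection.

\begin{algorithm}[h]
\caption*{\bf Zeroth-Order Reflected Search (ZO-REF)}
\begin{enumerate}[1:]
\item Choose $X_0=Z_0\in\Q$, reals $\mu,h>0$, and integers $m\geq0$ and $b,N\geq1$.
\item \textbf{for} $k=1,\dots,N$ \textbf{do}
\item \qquad $Y_k\leftarrow X_{k-1}+\frac{2}{k+1}(Z_{k-1}-X_{k-1})$
\item \qquad Draw a pilot subspace $\V_k$ at $Y_k$, and then fresh GOE matrices $U_1,\dots,U_b$
\item \qquad $G_k\leftarrow\frac1b\sum_{i=1}^b\Or_\mu(Y_k,U_i,\V_k)$
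\item \qquad $Z_k\leftarrow\pi_\Q\{Z_{k-1}-khG_k\}$
\item \qquad $X_k\leftarrow X_{k-1}+\frac{2}{k+1}(Z_k-X_{k-1})$
\item \textbf{end for}
\item Return $X_N$.
\end{enumerate}
\end{algorithm}

Several ingredients are borrowed. The outer loop is accelerated stochastic approximation \cite{lan}, which was combined with random smoothing in \cite{dbw,gasnikov}. Finite differences at a random point, as in \eqref{eq:pilot}, appear in \cite{lsv}. Subspaces built from gradient estimates guide the search in \cite{guided,asebo}, where the aim is to capture most of the gradient. Here the pilot subspace may capture almost none of it. Its role is to leave a remainder that is spread over many directions.

\section{Complexity bounds}\label{sec:bounds}
We work in the convex setting of \cite{maass}. Both methods evaluate $f$ outside $\Q$, so we state the hypotheses on the whole space.

\begin{assum}\label{assu:f}
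\hspace{0cm}
\begin{enumerate}[(a)]
\item $\Q$ is closed and convex, and \eqref{eq:problem} has a minimiser $X^*$ with $\norm{X_0-X^*}\leq\bar r$.
\item $f:\Sym^n\to\R$ is convex and $L$-Lipschitz.
\end{enumerate}
\end{assum}

The size of the gain depends on the following description of the gradients.

\begin{defn}\label{def:type}
Let $M\geq2$, $B\geq1$ and $\beta\geq0$. The cost $f$ has \emph{type} $(M,B,\beta)$ if for every $X\in\Q$ there are $A_1,\dots,A_M\in\Sym^n$ with $\norm{A_i}\leq BL$ such that
\begin{align}\label{eq:type}
\dist\big(\nabla f(Y),\conv\{A_1,\dots,A_M\}\big)\leq\beta\norm{Y-X}\quad\text{for almost every }Y\in\Sym^n .
\end{align}
\end{defn}

The matrices $A_i$ enter only the analysis. Every $L$-Lipschitz cost has type $(2d,\sqrt d,0)$, as the matrices $\pm L\sqrt d\,E_j$ show. A maximum of $M$ affine functions with slopes of norm at most $L$ has type $(M,1,0)$.

\subsection{Upper bound}
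Our main result is the following.

\begin{theo}\label{theo:main}
Let Assumption~\ref{assu:f} hold and let $f$ have type $(M,B,\beta)$. If $h\leq\mu/(4L)$, then the output of ZO-REF satisfies
\begin{align}\label{eq:main}
\E f(X_N)-f^*\leq\Delta_\mu+\frac{\bar r^2}{hN^2}+\frac{hNL^2}{b}\,(2\gamma d+2m+8),
\end{align}
where $\Delta_\mu=\min\{\mu L\sqrt d,\ \mu BL\sqrt{2\ln M}+\beta\mu^2d\}$. One may always take $\gamma=1$. If $m\geq1$, one may also take
\begin{align}\label{eq:gamma}
\gamma=\frac1{D+1}+\frac{\beta^2\mu^2d}{L^2}+4BM^{1/p}p^{D/2}\sqrt{\frac{\ln(m+2)}{m}}
\end{align}
for any real $p\geq2$ and any integer $D\geq0$.
\end{theo}
\emph{Proof:} See Appendix~\ref{sec:proof}.\qed

\medskip
The next corollary turns \eqref{eq:main} into a number of evaluations. Its proof gives the parameters.

\begin{coro}\label{coro:main}
Let Assumption~\ref{assu:f} hold, let $K=L\bar r/\epsilon\geq2$, and put $\Gamma=\min\{d,K^2\}$.
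\begin{enumerate}[(I)]
\item ZO-REF achieves $\E f(X_N)-f^*\leq\epsilon$ with $O(dK^2)$ evaluations.
\item Suppose that $f$ has type $(M,B,\beta)$ with $B\leq\Gamma^{1/12}$ and $\kappa(1+\kappa)d\leq K^3$, where $\kappa=\beta\bar r/L$. Then it achieves the same accuracy with
\begin{align}\label{eq:complexity}
O\left(\frac{dK^2}{\ln\Gamma}\,\ln\Big(2+\frac{\ln M}{\ln\Gamma}\Big)\right)
\end{align}
evaluations. If $M\leq\Gamma^a$, this is $O(dK^2/\ln\Gamma)$ with a constant depending only on $a$.
\end{enumerate}
\end{coro}
\emph{Proof:} Suppose that $\mu\leq\bar r$ is chosen so that $\Delta_\mu\leq\epsilon/2$. Write $v=2\gamma d+2m+8$, and set
\begin{align*}
h=\frac{\mu}{4L},\qquad N=\Big\lceil4\sqrt{K\bar r/\mu}\,\Big\rceil,\qquad b=\Big\lceil\frac{4hNL^2v}{\epsilon}\Big\rceil .
\end{align*}
Each of the last two terms in \eqref{eq:main} is then at most $\epsilon/4$. Moreover $N\leq5\sqrt{K\bar r/\mu}$, so $Nb\leq N+25K^2v$. The number of evaluations is therefore at most
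\begin{align}\label{eq:count}
75K^2v+5\sqrt{K\bar r/\mu}\,\big(m(d+1)+3\big).
\end{align}

For (I), take $\mu=\bar r/(2K\sqrt d)$, $m=0$ and $\gamma=1$.

For (II), we may assume $\ln M\leq\sqrt\Gamma$. Otherwise the expression in \eqref{eq:complexity} is at least a constant times $dK^2$, and (I) applies. Take
\begin{align*}
\mu=\frac{\bar r}{6K^2},\qquad m=\lceil\Gamma^{1/5}\rceil,\qquad p=2+\frac{240\ln M}{\ln\Gamma},\qquad D=\Big\lfloor\frac{\ln\Gamma}{120\ln p}\Big\rfloor .
\end{align*}
We have $B\sqrt{2\ln M}\leq\sqrt2\,\Gamma^{1/3}\leq\sqrt2K$ and $\kappa d\leq K^3$. Hence $\Delta_\mu\leq\sqrt2\epsilon/6+\epsilon/36\leq\epsilon/2$. Next, $\beta^2\mu^2d/L^2=\kappa^2d/(36K^4)\leq1/K$. Both $M^{1/p}$ and $p^{D/2}$ are at most $\Gamma^{1/240}$, and $B/\sqrt m\leq\Gamma^{-1/60}$. Thus \eqref{eq:gamma} gives
\begin{align*}
\gamma\leq\frac{120\ln p}{\ln\Gamma}+\frac1K+4\,\Gamma^{-1/120}\sqrt{\ln(m+2)}=O\Big(\frac{\ln p}{\ln\Gamma}\Big).
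\end{align*}
Since $m\leq2d^{1/5}$, it follows that $v=O(d\ln p/\ln\Gamma)$. Since also $m\leq2K^{2/5}$, the second term of \eqref{eq:count} is $O(dK^{19/10})=O(dK^2/\ln\Gamma)$. Finally, $\ln p=O(\ln(2+\ln M/\ln\Gamma))$, which proves \eqref{eq:complexity}.\qed

\medskip
When $\beta=0$, part (II) places no upper limit on the dimension. For $K^2\leq d$ and polynomially bounded $M$, it improves \eqref{eq:old} by a factor of order $n^2\log K$, and the bound of \cite{shamir} by a factor of order $\log K$. The gain over \cite{shamir} still tends to infinity when $M=\exp(K^{o(1)})$. With the parameters chosen for (II), the number of projections onto $\Q$ is $O(K^{3/2})$, independently of $n$.

\subsection{Optimality}
We use the main theorem of Zhang et al.\ \cite{zhang}. It provides absolute constants $c,\varepsilon_0,d_0>0$ with the following property. Let $d\geq d_0$, $\varepsilon\leq\varepsilon_0$ and $k=\min\{d,\varepsilon^{-2}\}$. A randomised method that queries exact values in the unit ball of $\R^d$, and returns an $\varepsilon$-minimiser over that ball with probability at least $1/2$, needs $c\,dk/\log k$ queries. The bound is proved there on maxima of $O(k)$ linear forms whose coefficient vectors have norm at most $2$.

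\begin{coro}\label{coro:tight}
There is an absolute constant $K_0$ for which the following holds. Let $\Q$ be the ball of radius $\bar r$ about $X_0$, let $a\geq3$, and suppose that
\begin{align*}
K_0\leq K\leq\sqrt d,\qquad K^3\leq M\leq K^a,\qquad 1\leq B\leq K^{1/6}.
\end{align*}
The least number of evaluations with which a randomised method attains expected error $\epsilon$ on all convex $L$-Lipschitz costs of type $(M,B,0)$ is
\begin{align*}
\Theta\left(\frac{n^2L^2\bar r^2}{\epsilon^2\log(L\bar r/\epsilon)}\right),
\end{align*}
with constants depending only on $a$.
\end{coro}
\emph{Proof:} The upper bound is Corollary~\ref{coro:main}(II) with $\Gamma=K^2$. For the lower bound, translate and rescale so that $X_0=0$, $\bar r=1$ and $L=2$. By Markov's inequality, a method with expected error $\epsilon=2/K$ has error at most $\varepsilon=4/K$ with probability at least $1/2$. For large $K_0$, the instances of \cite{zhang} at this accuracy have at most $K^3$ pieces, so they have type $(M,B,0)$. They are positively homogeneous, so a query outside the ball can be replaced by one inside it. The quoted theorem now gives $\Omega(dK^2/\log K)$.\qed

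\section{Application to composite costs and MPC tuning}\label{sec:app}
The type of a cost can be read off from the way it is assembled.

\begin{lemma}\label{lem:composite}
Let $f(X)=\varphi(c_1(X),\dots,c_J(X))$, where $\varphi$ is $\Lambda$-Lipschitz in the maximum norm of $\R^J$. Suppose that each $c_j$ has a $\beta_0$-Lipschitz gradient on $\Sym^n$, and that $\norm{\nabla c_j}\leq L_c$ on $\Q$. Then $f$ has type $\big(2J,\max\{1,\Lambda L_c/L\},\Lambda\beta_0\big)$.
\end{lemma}
\emph{Proof:} If $f$ is differentiable at $Y$, then $\inner{\nabla f(Y),H}\leq\Lambda\max_j|\inner{\nabla c_j(Y),H}|$ for every $H$. By separation, $\nabla f(Y)\in\conv\{\pm\Lambda\nabla c_j(Y)\}$. Replacing $Y$ by $X$ moves each of these $2J$ matrices by at most $\Lambda\beta_0\norm{Y-X}$.\qed

\medskip
In each of the following examples, Corollary~\ref{coro:main}(II) gives $O(dK^2/\log\Gamma)$ evaluations whenever $J$ is polynomial in $\Gamma$.
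\begin{enumerate}[(a)]
\item Let the $c_j$ be affine with slopes of norm at most $L$. Their maximum, their mean absolute value, their mean hinge loss, and the mean of any fixed number of the largest ones all have $\Lambda=1$. Their type is $(2J,1,0)$, although they may have exponentially many affine pieces.

\item Let $f(X)=\max_{j\leq J}f_j(P_jX)$, where the $f_j$ are arbitrary convex $L$-Lipschitz functions and the $P_j$ are unknown orthogonal projectors of rank at most $s\leq\Gamma^{1/6}$. Orthonormal coordinates in the ranges of the $P_j$ serve as features, with $L_c=1$ and $\Lambda=L\sqrt s$. The type is $(2Js,\sqrt s,0)$. This covers the largest eigenvalue of a block-diagonal affine pencil with blocks of order $q$, provided that each block has an $L$-Lipschitz largest eigenvalue and $q(q+1)/2\leq\Gamma^{1/6}$.

\item A maximum of $J$ convex $L$-Lipschitz functions with $\beta$-Lipschitz gradients has type $(2J,1,\beta)$. If $\beta\leq L/\bar r$, it is covered for $d\leq K^3/2$.
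\end{enumerate}

In the tuning problem of \cite{maass}, the features are the errors on two output channels at the sampling instants of a drive cycle. The root-mean-square cost used there has $\Lambda=\sqrt2$, whatever the length of the cycle. So does the peak error. The length of the cycle therefore enters \eqref{eq:complexity} only through an iterated logarithm. Convexity of the cost and smoothness of the errors are modelling assumptions in that application, and we do not claim them for any particular plant.

\section{Conclusion}\label{sec:conclusion}
Exact function values allow a non-smooth convex cost to be minimised with fewer than order $dK^2$ evaluations. A small pilot subspace and a reflected difference gain a factor $\log K$ on costs built from polynomially many unknown features, and no method can gain more. It remains to decide whether the whole class of convex Lipschitz costs requires order $dK^2$ evaluations. Corollary~\ref{coro:main} shows that a proof could not use maxima of $\exp(K^{o(1)})$ affine functions.

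\appendix
\section{Technical results}
Throughout the appendices, Assumption~\ref{assu:f} holds and $f$ has type $(M,B,\beta)$. The first lemma is standard apart from the use of the type, cf.\ \cite{nesterov,dbw}.

\begin{lemma}\label{lem:smooth}
\hspace{0cm}
\begin{enumerate}[(I)]
\item $f_\mu$ is convex, $\nabla f_\mu(X)=\E\nabla f(X+\mu U)=\mu^{-1}\E[f(X+\mu U)U]$, and $\nabla f_\mu$ is $(L/\mu)$-Lipschitz.
\item $f\leq f_\mu\leq f+\Delta_\mu$ on $\Q$.
\end{enumerate}
\end{lemma}
\emph{Proof:} (I) Averaging preserves convexity. The two formulas follow by differentiating under the expectation and integrating by parts. For a unit matrix $H$, the second formula gives
\begin{align*}
\inner{\nabla f_\mu(X)-\nabla f_\mu(Y),H}\leq\frac L\mu\norm{X-Y}\,\E|\inner{U,H}|\leq\frac L\mu\norm{X-Y}.
\end{align*}
(II) Jensen's inequality gives $f\leq f_\mu$, and Lipschitz continuity gives $f_\mu\leq f+\mu L\sqrt d$. By convexity and \eqref{eq:type}, almost surely
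\begin{align*}
f(X+\mu U)-f(X)\leq\mu\inner{\nabla f(X+\mu U),U}\leq\mu\max_i\inner{A_i,U}+\beta\mu^2\norm U^2 .
\end{align*}
The maximum is over $M$ centred Gaussian variables of variance at most $B^2L^2$. Its mean is therefore at most $BL\sqrt{2\ln M}$.\qed

\medskip
For the rest of this appendix, fix $X\in\Q$ and define
\begin{align*}
F(U)=\frac{f(X+\mu U)}{\mu L},\qquad g(U)=\nabla F(U),\qquad S=\E[g(U)\otimes g(U)].
\end{align*}
The function $F$ is $1$-Lipschitz, so $\norm g\leq1$ and $\Tr S\leq1$. Let $\lambda(\V)$ be the operator norm of $P^\perp SP^\perp$. The next lemma shows that no direction outside the pilot subspace carries much of the gradient. Bounds of this kind are known in subspace learning \cite{rudi}, and the use of the function $e^x-1-x$ to avoid a dimension factor follows \cite{hkz}.

\begin{lemma}\label{lem:pilot}
If $m\geq1$, a pilot subspace at $X$ satisfies $\E\lambda(\V)\leq4\ln(m+2)/m$.
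\end{lemma}
\emph{Proof:} Write $g_i=g(W_i)$ and $\tilde g_i=\tilde G_i/L$. By convexity, the $j$th coordinate of $\tilde g_i-g_i$ lies in $[0,2]$. Almost surely it is also at most
\begin{align*}
L^{-1}\inner{\nabla f(X+\mu W_i+\tau E_j)-\nabla f(X+\mu W_i),E_j}.
\end{align*}
By Lemma~\ref{lem:smooth}(I), this quantity has mean at most $\tau/\mu$. Hence $R=\sum_i\norm{\tilde g_i-g_i}^2$ satisfies $\E R\leq2dm\tau/\mu=1$.

We use the following form of Lieb's theorem \cite[Corollary~3.3]{tropp}. If $H$ is a fixed self-adjoint operator and $Z$ is a bounded random one, then $\E\Tr e^{H+Z}\leq\Tr e^{H+\log\E e^Z}$. Take $Z=-g_i\otimes g_i$. Since $e^{-x}\leq1-x/2$ on $[0,1]$,
\begin{align*}
\log\E e^{Z}\preceq\E e^Z-I\preceq-S/2 .
\end{align*}
Put $T=\frac m2S-\sum_ig_i\otimes g_i$. The trace exponential is monotone, so $m$ applications of Lieb's theorem give $\E\Tr e^T\leq\Tr I$. Therefore
\begin{align*}
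\E\Tr(e^T-I-T)\leq-\E\Tr T=\frac m2\Tr S\leq\frac m2 .
\end{align*}
Let $t=\max\{0,\lambda_{\max}(T)\}$. The function $e^x-1-x$ is non-negative, so $\E(e^t-1-t)\leq m/2$. From $2t\leq e^t$ we get $e^t\leq2(e^t-1-t)+2$. Thus $\E e^t\leq m+2$, and $\E t\leq\ln(m+2)$.

Finally, let $v\in\V^\perp$ have unit norm. Then $\inner{g_i,v}=\inner{g_i-\tilde g_i,v}$, so $t\geq\inner{v,Tv}\geq\frac m2\inner{v,Sv}-R$. Hence $\lambda(\V)\leq2(t+R)/m$. Taking expectations and using $1\leq\ln(m+2)$ completes the proof.\qed

\medskip
The following bound on the oracle is the source of the gain. Its proof splits a Hermite expansion by degree and controls the low degrees by hypercontractivity. That strategy is due to Kahn, Kalai and Linial \cite{kkl} and Talagrand \cite{talagrand}, and is applied to Gaussian maxima in \cite{chatterjee}.

\begin{theo}\label{theo:oracle}
For every subspace $\V$ we have $\E_U\Or_\mu(X,U,\V)=\nabla f_\mu(X)$. If $\V$ is a pilot subspace at $X$, independent of $U$, and $\gamma$ is as in Theorem~\ref{theo:main}, then
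\begin{align*}
\E\norm{\Or_\mu(X,U,\V)}^2\leq L^2(2\gamma d+2m+8).
\end{align*}
\end{theo}
\emph{Proof:} We keep $\V$ fixed until the last step. Put
\begin{align*}
\psi(U)=\tfrac12\big(F(U)-F(\bar U)\big),\qquad\chi(U)=\tfrac12\big(F(U)-F(-\bar U)\big).
\end{align*}
Both functions are $1$-Lipschitz, and $\Or_\mu=L(\psi P^\perp U+\chi PU)$.

\emph{Step 1: the mean.} The matrices $\bar U$ and $-\bar U$ are GOE matrices, with $P^\perp\bar U=-P^\perp U$ and $P(-\bar U)=-PU$. Hence $\E[\psi P^\perp U]=\E[F(U)P^\perp U]$ and $\E[\chi PU]=\E[F(U)PU]$. Adding these and applying Lemma~\ref{lem:smooth}(I) proves the first claim.

\emph{Step 2: reduction to scalars.} Let $\zeta$ be $1$-Lipschitz, and let $\Pi$ be an orthogonal projector of rank $r$. Gaussian integration by parts gives
\begin{align*}
\E[\zeta^2\norm{\Pi U}^2]=r\,\E\zeta^2+2\,\E[\zeta\inner{\nabla\zeta,\Pi U}]\leq r\,\E\zeta^2+\tfrac12\E[\zeta^2\norm{\Pi U}^2]+2 .
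\end{align*}
So the left-hand side is at most $2r\,\E\zeta^2+4$. The two parts of the oracle are orthogonal and $\dim\V\leq m$. It follows that
\begin{align}\label{eq:scalar}
\E_U\norm{\Or_\mu}^2\leq L^2\big(2d\,\E\psi^2+2m\,\E\chi^2+8\big).
\end{align}

\emph{Step 3: splitting by degree.} Choose orthonormal coordinates adapted to $\V\oplus\V^\perp$, and expand $F=\sum_\alpha c_\alpha H_\alpha$ in orthonormal Hermite polynomials. Let $|\alpha|$ be the total degree of $H_\alpha$, and $|\alpha|_\perp$ its degree in the coordinates of $\V^\perp$. Since $\partial_jF=\sum_\alpha\sqrt{\alpha_j}\,c_\alpha H_{\alpha-e_j}$,
\begin{align}\label{eq:energy}
\sum_\alpha|\alpha|c_\alpha^2=\E\norm g^2\leq1 .
\end{align}
The function $\psi$ consists of the terms with $|\alpha|_\perp$ odd, and $\chi$ of those with $|\alpha|-|\alpha|_\perp$ odd. Hence $\E\psi^2\leq1$ and $\E\chi^2\leq1$. With \eqref{eq:scalar}, this settles the case $\gamma=1$.

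Now let $\phi$ be the $L^2$ projection of the vector field $P^\perp g$ onto polynomials of degree less than $D$, with $\phi=0$ if $D=0$. Then $\E\norm\phi^2=\sum_{|\alpha|\leq D}|\alpha|_\perp c_\alpha^2$. By \eqref{eq:energy}, the terms with $|\alpha|>D$ have total weight at most $1/(D+1)$. Thus
\begin{align}\label{eq:split}
\E\psi^2\leq\frac1{D+1}+\E\norm\phi^2 .
\end{align}

\emph{Step 4: the low degrees.} Let $a_i=A_i/L$, with the $A_i$ of Definition~\ref{def:type} at $X$. By \eqref{eq:type}, $g(U)$ lies within $\beta\mu\norm U/L$ of $\conv\{a_i\}$. Put $\delta^2=\beta^2\mu^2d/L^2$. As $\phi$ is an orthogonal projection of $g$,
\begin{align*}
\E\norm\phi^2=\E\inner{\phi,g}\leq\E\max_i\inner{\phi,a_i}+\tfrac12\E\norm\phi^2+\tfrac12\delta^2 .
\end{align*}
Rearranging,
\begin{align}\label{eq:dual}
\E\norm\phi^2\leq\delta^2+2\,\E\max_i|\inner{\phi,a_i}| .
\end{align}
The polynomial $\inner{\phi,a_i}$ is an $L^2$ projection of $\inner{g,P^\perp a_i}$, so its $L^2$ norm is at most $B\sqrt{\lambda(\V)}$. Gaussian hypercontractivity \cite[Theorem~5.10]{janson} states that $\norm q_{L^p}\leq(p-1)^{D/2}\norm q_{L^2}$ for $p\geq2$ and every polynomial $q$ of degree at most $D$. Consequently,
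\begin{align}\label{eq:hyper}
\E\max_i|\inner{\phi,a_i}|\leq\Big(\sum_{i=1}^M\E|\inner{\phi,a_i}|^p\Big)^{1/p}\leq M^{1/p}p^{D/2}B\sqrt{\lambda(\V)} .
\end{align}

\emph{Step 5: averaging over $\V$.} Lemma~\ref{lem:pilot} and Jensen's inequality give $\E\sqrt{\lambda(\V)}\leq2\sqrt{\ln(m+2)/m}$. By \eqref{eq:split}--\eqref{eq:hyper}, the mean of $\psi^2$ over $U$ and $\V$ is at most the quantity in \eqref{eq:gamma}. Substituting in \eqref{eq:scalar} completes the proof.\qed

\section{Proof of Theorem~\ref{theo:main}}\label{sec:proof}
Given Theorem~\ref{theo:oracle}, the argument is the usual one for accelerated stochastic approximation \cite{lan}. Let $\xi_k=G_k-\nabla f_\mu(Y_k)$. All iterates lie in $\Q$. Given the past and $\V_k$, the $b$ oracle calls of iteration $k$ are independent and unbiased. Hence $\xi_k$ has mean zero given the past, and
\begin{align}\label{eq:sigma}
\E\norm{\xi_k}^2\leq\sigma^2,\qquad\text{where }\sigma^2=L^2(2\gamma d+2m+8)/b .
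\end{align}

Put $h_k=kh$ and $S_k=h_1+\dots+h_k=hk(k+1)/2$, with $S_0=0$. Then
\begin{align*}
S_kX_k=S_{k-1}X_{k-1}+h_kZ_k,\qquad X_k-Y_k=\frac{h_k}{S_k}(Z_k-Z_{k-1}),\qquad\frac{h_k^2}{S_k}\leq2h\leq\frac{\mu}{2L}.
\end{align*}
Let $\ell_k$ be the linearisation of $f_\mu$ at $Y_k$, so that $\ell_k\leq f_\mu$. By Lemma~\ref{lem:smooth}(I),
\begin{align}
S_kf_\mu(X_k)&\leq S_k\ell_k(X_k)+\tfrac14\norm{Z_k-Z_{k-1}}^2\notag\\
&\leq S_{k-1}f_\mu(X_{k-1})+h_kf_\mu(X^*)+h_k\inner{\nabla f_\mu(Y_k),Z_k-X^*}+\tfrac14\norm{Z_k-Z_{k-1}}^2 .\label{eq:descent}
\end{align}
Write $r_k=\norm{Z_k-X^*}$. The optimality condition of the projection and Young's inequality give
\begin{align*}
h_k\inner{G_k,Z_k-X^*}&\leq\tfrac12\big(r_{k-1}^2-r_k^2-\norm{Z_k-Z_{k-1}}^2\big),\\
-h_k\inner{\xi_k,Z_k-X^*}&\leq-h_k\inner{\xi_k,Z_{k-1}-X^*}+h_k^2\norm{\xi_k}^2+\tfrac14\norm{Z_k-Z_{k-1}}^2 .
\end{align*}
We insert the sum of these two bounds in \eqref{eq:descent}. The terms in $\norm{Z_k-Z_{k-1}}^2$ cancel, and $\inner{\xi_k,Z_{k-1}-X^*}$ has mean zero. Taking expectations and summing over $k$ gives
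\begin{align*}
S_N\big(\E f_\mu(X_N)-f_\mu(X^*)\big)\leq\frac{\bar r^2}{2}+\sigma^2h^2\sum_{k=1}^Nk^2 .
\end{align*}
Since $S_N\geq hN^2/2$ and $h^2\sum_kk^2/S_N=h(2N+1)/3\leq hN$,
\begin{align*}
\E f_\mu(X_N)-f_\mu(X^*)\leq\frac{\bar r^2}{hN^2}+hN\sigma^2 .
\end{align*}
Lemma~\ref{lem:smooth}(II) gives $f(X_N)\leq f_\mu(X_N)$ and $f_\mu(X^*)\leq f^*+\Delta_\mu$. Together with \eqref{eq:sigma}, this proves \eqref{eq:main}.\qed

\end{document}
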